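# A Short Proof of the Bellman Theorem for Risk-Averse Stochastic Shortest Path Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Ahmadi, Dixit, Burdick and Ames on stochastic shortest paths with nested coherent risk. A known two-state example shows that the theorem is false under its published reachability assumption. We replace that assumption by a finite condition, the absence of *traps*, and show that this condition holds on exactly those instances where the conclusion of the theorem is true. The proof is short: lowering the coordinates of a vector one at a time yields a norm in which the Bellman operators contract in one step. It uses only the coherence axioms and Banach's fixed point theorem. We also determine when each separate claim of the theorem survives in the presence of traps, and make the condition explicit for CVaR and EVaR.

## I. Introduction

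In a stochastic shortest path (SSP) problem, an agent steers a Markov decision process (MDP) to a goal state and pays for each step. For the expected total cost, the problem is solved by dynamic programming [6]. When rare and expensive outcomes matter, as in robot navigation, the expectation at each step can be replaced by a coherent risk measure [3], [12].

Ahmadi, Dixit, Burdick and Ames [1, Theorem 1] assert that the classical theory survives this replacement whenever every policy reaches the goal with positive probability. **That statement is false as printed.** Çavuş and Ruszczyński [7, Section 7] and Su, Grand-Clément and Petrik [14, Proposition C.1] give two-state chains that reach the goal almost surely and have infinite nested risk.

Correct results are available under other hypotheses. The closest are those of [7], which treats Borel state spaces, and [8], which analyzes value iteration. These works pass to the dual representation of the risk measure and develop a calculus of set-valued kernels. They assume *risk transience*, a uniform bound on sums of powers of such kernels. Duality also turns the problem into a game against nature with compact action sets, of the kind studied in [11].

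In this paper, we prove the entire conclusion of [1, Theorem 1] on every instance for which it is true. The proof consists of Proposition 1 and the two paragraphs after Theorem 1. It uses no duality, set-valued kernels, auxiliary control problem or tail estimates. Proposition 2 shows that our hypothesis cannot be weakened, whatever the cost function.

Several ideas are borrowed. The contraction approach to dynamic programming is classical [9], [5]. Weighted norms for risk-neutral transient models go back to Veinott [16], and Tseng [15] built such weights outward from the goal using transition probabilities. Proposition 1 is a nonlinear counterpart of his construction. Our traps are instances of the invariant sets of Akian, Gaubert and Hochart, who use them to study the ergodic equation of a game (see also [10]). The comparison of a vector with the indicator of its maximizers appears in their [2, Lemma 4.1]. Our contribution is to build the weight directly from the risk axioms and to determine the exact scope of the theorem.

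Section II fixes the model, and Section III states the problem and constructs the weight. Section IV proves the theorem and its converse. Section V treats models with traps, Section VI gives examples, and Section VII concludes.

**Notation.** Inequalities between functions are pointwise, and a real number also denotes the corresponding constant function. The indicator of a set $B$ is $\mathbf 1_B$.

## II. Preliminaries

**Definition 1 (MDP).** An MDP consists of finite sets $\mathcal S$ and $Act$ of states and actions, transition probabilities $T(s'\mid s,\alpha)$, costs $c(s,\alpha)\ge0$, and a goal $g\in\mathcal S$. The goal satisfies $T(g\mid g,\alpha)=1$ and $c(g,\alpha)=0$ for all $\alpha$. We assume $\mathcal S\ne\{g\}$.

As in [1, Theorem 1], risk is evaluated throughout by a coherent Markov risk measure whose transition mapping $\sigma$ does not depend on time.

**Definition 2 (Coherent Markov risk).** For $v\in\mathbb R^{\mathcal S}$, let $\sigma_{s,\alpha}(v)\in\mathbb R$ be the risk of the random variable $v(s')$, where $s'\sim T(\cdot\mid s,\alpha)$. It depends only on the values of $v$ at successors of positive probability, and it satisfies:

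- **Monotonicity:** $\sigma_{s,\alpha}(u)\le\sigma_{s,\alpha}(v)$ if $u\le v$.
- **Translation:** $\sigma_{s,\alpha}(v+m)=\sigma_{s,\alpha}(v)+m$ for $m\in\mathbb R$.
- **Homogeneity:** $\sigma_{s,\alpha}(tv)=t\,\sigma_{s,\alpha}(v)$ for $t\ge0$.
- **Subadditivity:** $\sigma_{s,\alpha}(u+v)\le\sigma_{s,\alpha}(u)+\sigma_{s,\alpha}(v)$.

Given homogeneity, subadditivity is equivalent to convexity. The first three axioms give $\min v\le\sigma_{s,\alpha}(v)\le\max v$ and show that $\sigma_{s,\alpha}$ is 1-Lipschitz in the maximum norm. Since $g$ is absorbing, $\sigma_{g,\alpha}(v)=v(g)$.

The Bellman operator, and the operator of a stationary policy $\mu:\mathcal S\to Act$, are
$$
\begin{aligned}
(Dv)(s)&=\min_{\alpha\in Act}\big(c(s,\alpha)+\sigma_{s,\alpha}(v)\big),\\
(D_\mu v)(s)&=c(s,\mu(s))+\sigma_{s,\mu(s)}(v).
\end{aligned}
$$
Both are monotone and continuous, commute with the addition of constants, and preserve the sets
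$$
\mathcal V=\{v\in\mathbb R^{\mathcal S}: v(g)=0\},\qquad \mathcal V_+=\{v\in\mathcal V: v\ge0\}.
$$
Initial conditions and solutions are taken in $\mathcal V$. The proof in [1] makes the same normalization. It is unavoidable, since adding a constant to a fixed point gives another fixed point.

## III. Problem Formulation

A policy $\pi$ selects an action as a function of the history. Let $\pi_0(s)$ be its first action from state $s$, and let $\pi^s$ be its continuation after that step. The nested risk of the first $k$ costs is given by $C_0=0$ and
$$
C_{k+1}(s,\pi)=c(s,\pi_0(s))+\sigma_{s,\pi_0(s)}\big(C_k(\cdot,\pi^s)\big).
$$
By monotonicity and induction, $C_k$ is nondecreasing in $k$, and
$$
C_k(\cdot,\pi)\ge D^k0,\qquad C_k(\cdot,\mu)=D_\mu^k0 \tag{1}
$$
for every policy $\pi$ and every stationary policy $\mu$.

**Problem 1.** Minimize $J(s,\pi)=\lim_k C_k(s,\pi)\in[0,\infty]$ over all policies.

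We write $J^*(s)=\inf_\pi J(s,\pi)$ and $J_\mu=J(\cdot,\mu)$, and call $\mu$ *optimal* if $J_\mu=J^*$. The hypothesis used in [1] is the following.

**Assumption 1.** For some $\tau$, every policy reaches $g$ from every state within $\tau$ steps with positive probability.

**Example 1** (after [7], [14]). Take $\mathcal S=\{s,g\}$ and a single action, with $T(s\mid s)=T(g\mid s)=\tfrac12$. Assumption 1 holds. For conditional value-at-risk (CVaR) at level $0.3$, the Appendix gives
$$
(Dv)(s)=c(s)+\max\{v(s),0\},\qquad v\in\mathcal V.
$$
If $c(s)=1$, then $J^*(s)=\infty$ and Bellman's equation has no real solution. If $c(s)=0$, then $J^*=0$, but every $v\in\mathcal V_+$ is a fixed point. In the second case both uniqueness and convergence of value iteration fail, so admitting infinite values would not rescue the statement.

The error occurs in displays (7) and (18) of [1], which bound the risk of an event by its probability. In Example 1, the event $\{s_k\neq g\}$ has probability $2^{-k}$ and nested risk $1$. We therefore measure reachability by $\sigma$ itself.

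**Definition 3 (Trap).** A nonempty set $B\subseteq\mathcal S\setminus\{g\}$ is a *trap of* a stationary policy $\mu$ if $\sigma_{s,\mu(s)}(\mathbf 1_B)=1$ for all $s\in B$.

**Assumption 1′.** No stationary policy has a trap. Equivalently, every nonempty $B\subseteq\mathcal S\setminus\{g\}$ contains a state $s$ such that
$$
\sigma_{s,\alpha}(\mathbf 1_B)<1\quad\text{for all }\alpha\in Act. \tag{2}
$$

**Proposition 1.** *Under Assumption 1′, there are $\beta\in[0,1)$ and $w\in\mathcal V$, positive off $g$, such that*
$$
\sigma_{s,\alpha}(w)\le\beta\,w(s)\quad\text{for all }s,\alpha. \tag{3}
$$

*Proof.* Start from $w=\mathbf 1_{\mathcal S\setminus\{g\}}$. While $B=\{s:w(s)=1\}$ is nonempty, pick $s\in B$ satisfying (2). Let $m<1$ be the largest value of $w$ outside $B$. Then $w\le m+(1-m)\mathbf 1_B$, so for every $\alpha$,
$$
0\le\sigma_{s,\alpha}(w)\le m+(1-m)\,\sigma_{s,\alpha}(\mathbf 1_B)<1 .
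$$
Lower $w(s)$ to a number strictly between $\max_\alpha\sigma_{s,\alpha}(w)$ and $1$. This coordinate never changes again, and lowering coordinates cannot increase $\sigma_{s,\alpha}(w)$. Hence, once $B$ is empty, $0\le\sigma_{s,\alpha}(w)<w(s)$ for all $s\ne g$ and all $\alpha$. Let $\beta$ be the largest of the ratios $\sigma_{s,\alpha}(w)/w(s)$ with $s\neq g$. At $s=g$, both sides of (3) vanish. ∎

In particular, Problem 1 is well posed. Choose $M\ge 0$ with $c(s,\alpha)\le M(1-\beta)w(s)$ for all $s,\alpha$. Induction on $k$ gives $C_k(\cdot,\pi)\le Mw$, so $J(\cdot,\pi)\le Mw$ for every policy.

## IV. Risk-Averse SSP Planning

The four claims below are those of [1, Theorem 1], except that (i) also allows initial conditions of either sign.

**Theorem 1.** *Under Assumption 1′, the functions $J^*$ and $J_\mu$ belong to $\mathcal V$, and the following hold.*

**(i)** *For every $J^0\in\mathcal V$, the iteration $J^{k+1}=DJ^k$ converges to $J^*$.*

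**(ii)** *$J^*$ is the unique solution in $\mathcal V$ of $J=DJ$.*

**(iii)** *For every stationary $\mu$, the function $J_\mu$ is the unique solution in $\mathcal V$ of $J=D_\mu J$.*

**(iv)** *A stationary $\mu$ is optimal if and only if it attains the minimum in Bellman's equation, that is, $D_\mu J^*=DJ^*$.*

*Proof.* Take $w$ and $\beta$ from Proposition 1, and give $\mathcal V$ the norm $\|v\|=\max_{s\ne g}|v(s)|/w(s)$. If $u,v\in\mathcal V$ and $t=\|u-v\|$, then $u\le v+tw$, so
$$
\sigma_{s,\alpha}(u)\le\sigma_{s,\alpha}(v)+t\,\sigma_{s,\alpha}(w)\le\sigma_{s,\alpha}(v)+\beta t\,w(s).
$$
Add $c(s,\alpha)$, and either minimize over $\alpha$ or set $\alpha=\mu(s)$. Since $u$ and $v$ can be exchanged, $D$ and every $D_\mu$ are $\beta$-contractions of $\mathcal V$. By Banach's theorem, each has exactly one fixed point in $\mathcal V$, and its iterates converge to that point from every starting point in $\mathcal V$.

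By (1), the fixed point of $D_\mu$ is $\lim_k D_\mu^k0=J_\mu$, which proves (iii). Also by (1), the fixed point $\bar J=\lim_kD^k0$ of $D$ satisfies $\bar J\le J^*$. Since $D\bar J=\bar J$, claim (iii) gives
$$
D_\mu\bar J=D\bar J\iff J_\mu=\bar J. \tag{4}
$$
Choosing a minimizing action at each state gives a policy $\mu$ that satisfies the left side. Hence $J^*\le J_\mu=\bar J$, and so $\bar J=J^*$. This proves (i) and (ii), and (4) becomes (iv). ∎

The proof also gives the rate $\|J^k-J^*\|\le\beta^k\|J^0-J^*\|$. We next show that changing the hypothesis has excluded no instance on which the conclusion holds.

**Proposition 2.** *If $\mu$ has a trap, then (iii) fails for $\mu$, whatever the cost function. It fails even if uniqueness is required only in $\mathcal V_+$.*

*Proof.* We may suppose that $J_\mu$ is finite and fixed by $D_\mu$, since otherwise (iii) already fails. Let $B$ be a trap of $\mu$, let $M>\max J_\mu$, and put $v=M\mathbf 1_B$. Then $v\le D_\mu v$ by Definition 3. Moreover $v\le J_\mu+M$, and $J_\mu+M$ is fixed by $D_\mu$. So the sequence $D_\mu^kv$ is nondecreasing and bounded in $\mathcal V_+$. Its limit is a fixed point that is at least $M$ on $B$, and therefore differs from $J_\mu$. ∎

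Thus, for each MDP, cost function and risk measure, **the conclusion of [1, Theorem 1] holds if and only if Assumption 1′ does.**

## V. Detecting and Tolerating Traps

Nothing in this section is needed for Theorem 1.

### A. A finite test

Start with $B=\mathcal S\setminus\{g\}$, and repeatedly delete from $B$ a state satisfying (2). If the process stops at a nonempty set, that set is a trap of some policy. Otherwise Assumption 1′ holds. Indeed, let $C\subseteq\mathcal S\setminus\{g\}$ be nonempty, and let $s$ be its first state to be deleted. Just before that deletion $C\subseteq B$, so
$$
\sigma_{s,\alpha}(\mathbf 1_C)\le\sigma_{s,\alpha}(\mathbf 1_B)<1 \tag{5}
$$
for all $\alpha$. The test takes at most $|\mathcal S|^2|Act|$ evaluations of $\sigma$.

### B. The claims taken separately

Fix $\mu$ and consider the one-action MDP that follows it. Theorem 1 for this MDP, together with Proposition 2, shows that (iii) holds for $\mu$ exactly when $\mu$ has no trap. The next result settles the other three claims. Part (a) is the monotone convergence argument of Strauch [13] and Bertsekas [4], and the squeeze in part (b) is standard [5].

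For $v\in[0,\infty]^{\mathcal S}$, extend the risk by $\sigma_{s,\alpha}(v)=\sup_n\sigma_{s,\alpha}(\min\{v,n\})$.

**Proposition 3.** *The following hold without any reachability assumption.*

**(a)** *With values in $[0,\infty]$, we have $D^k0\uparrow J^*$, $DJ^*=J^*$ and $D_\mu J_\mu=J_\mu$. An optimal stationary policy exists, and (iv) holds.*

**(b)** *Suppose $J^*$ is finite. With $\mathcal V_+$ in place of $\mathcal V$, each of (i) and (ii) holds if and only if some optimal stationary policy has no trap.*

*Proof.* (a) The extended $\sigma_{s,\alpha}$ is monotone. It commutes with increasing limits, by continuity on $\mathbb R^{\mathcal S}$ and an exchange of two suprema. Since $Act$ is finite, $D$ and $D_\mu$ have the same properties. Hence $\bar J=\lim_kD^k0$ is fixed by $D$, and $J_\mu$ is fixed by $D_\mu$.

By (1), $\bar J\le J^*$. If $D_\mu\bar J=D\bar J$, then $D_\mu^k0\le D_\mu^k\bar J=\bar J$, so $J_\mu\le\bar J$. Such a $\mu$ exists. Therefore $\bar J=J^*$, and every such $\mu$ is optimal. Conversely, if $J_\mu=J^*$, then $D_\mu J^*=J^*=DJ^*$.

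(b) Let $\mu$ be optimal and have no trap. For $J^0\in\mathcal V_+$,
$$
D^k0\le D^kJ^0\le D_\mu^kJ^0 .
$$
The left side tends to $J^*$ by (a). The right side tends to $J_\mu=J^*$ by Theorem 1 for the one-action MDP. This proves (i). Together with (a), claim (i) implies (ii).

It remains to show that (ii) fails if every optimal stationary policy has a trap. Let $A^*(s)$ be the set of minimizing actions in $(DJ^*)(s)$. Start with $B=\mathcal S\setminus\{g\}$. Whenever $\sigma_{s,\alpha}(\mathbf 1_B)<1$ for some $s\in B$ and $\alpha\in A^*(s)$, set $\mu(s)=\alpha$ and delete $s$. If $B$ became empty, $\mu$ would be optimal by (a) and would have no trap by the argument for (5). So the process stops at a nonempty $B$ with
$$
\sigma_{s,\alpha}(\mathbf 1_B)=1\quad\text{for all }s\in B,\ \alpha\in A^*(s). \tag{6}
$$

Choose $\eta>0$ such that $c(s,\alpha)+\sigma_{s,\alpha}(J^*)\ge J^*(s)+\eta$ whenever $\alpha\notin A^*(s)$. Put
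$$
m=\min_BJ^*,\qquad v=\max\{J^*,(m+\eta)\mathbf 1_B\}.
$$
For $s\in B$, every action satisfies $c(s,\alpha)+\sigma_{s,\alpha}(v)\ge m+\eta$. This follows from (6) if $\alpha\in A^*(s)$, and from the choice of $\eta$ otherwise. Also $Dv\ge DJ^*=J^*$, so $Dv\ge v$.

Since $v\le J^*+\eta$ and $J^*+\eta$ is fixed by $D$, the sequence $D^kv$ increases to a fixed point in $\mathcal V_+$. This fixed point exceeds $J^*$ at any $s\in B$ with $J^*(s)=m$. Hence (ii) fails. ∎

## VI. Examples

**Risk measures for which the published statement is correct.** Suppose that $\sigma_{s,\alpha}(\mathbf 1_B)<1$ whenever $p=T(B\mid s,\alpha)<1$. A policy started in one of its traps then stays there almost surely. So Assumption 1 implies Assumption 1′, and Theorem 1 proves the statement of [1] under its original hypotheses. This covers:

- the expectation;
- every mixture $\lambda\mathbb E+(1-\lambda)\sigma'$ with $\lambda\in(0,1]$ and $\sigma'$ coherent;
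- the mean–upper-semideviation with coefficient $\kappa\in[0,1]$, for which $1-\sigma_{s,\alpha}(\mathbf 1_B)=(1-p)(1-\kappa p)$.

**CVaR and EVaR.** For CVaR and entropic value-at-risk (EVaR) at level $\varepsilon\in(0,1)$, the Appendix shows that (2) reads
$$
T(B\mid s,\alpha)<\varepsilon\quad\text{for all }\alpha .
$$
The two measures thus have the same traps, and the test of Section V only requires adding transition probabilities.

**Positive costs.** Suppose that $c\ge c_0>0$ off the goal, as in the rover model of [1]. If $B$ is a trap of $\mu$, induction gives $D_\mu^k0\ge kc_0\mathbf 1_B$, so $J_\mu=\infty$ on $B$. Whenever $J^*$ is finite, optimal stationary policies therefore have no traps. By Proposition 3, claims (i), (ii) and (iv) then hold on $\mathcal V_+$, even if other policies never reach the goal.

## VII. Conclusions

The Bellman theorem of [1] fails under its original assumption, and holds precisely when no stationary policy has a trap. In that case, one pass through the states produces a norm in which all the Bellman operators contract, and the four claims follow from Banach's theorem. The construction relies on the finiteness of the model, so it does not replace the theory of [7] on general state spaces.

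## Appendix

We evaluate the two risk measures on an indicator. Let $p=T(B\mid s,\alpha)$ and $\varepsilon\in(0,1)$.

For CVaR,
$$
\sigma_{s,\alpha}(\mathbf 1_B)=\inf_{\zeta\in\mathbb R}\Big\{\zeta+\frac{p(1-\zeta)_++(1-p)(-\zeta)_+}{\varepsilon}\Big\}.
$$
The expression in braces decreases for $\zeta<0$, is affine on $[0,1]$, and increases for $\zeta>1$. Its minimum is attained at $0$ or $1$, and equals $\min\{p/\varepsilon,1\}$. In Example 1, the indicator of either successor therefore has risk $1$. Translation and homogeneity then show that the risk of $v$ is $\max\{v(s),v(g)\}$.

For EVaR,
$$
\sigma_{s,\alpha}(\mathbf 1_B)=\inf_{\zeta>0}\frac1\zeta\log\frac{pe^\zeta+1-p}{\varepsilon}
=1+\inf_{\zeta>0}\frac1\zeta\log\frac{p+(1-p)e^{-\zeta}}{\varepsilon}.
$$
The last logarithm is negative for some $\zeta>0$ exactly when $p<\varepsilon$.

For both measures, then, $\sigma_{s,\alpha}(\mathbf 1_B)<1$ if and only if $p<\varepsilon$.
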